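# Deterministic Policy Gradient Without Exploration: Minimax System Error and Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

The deterministic policy gradient (DPG) requires the derivative of the Q-function in the action, yet a deterministic policy tries only one action in each state. Existing guarantees therefore add exploration noise, or hold up to an unquantified system error of the critic. We show that the random initialization of a wide actor can replace exploration, and we determine when it does. For homogeneous linear actors with $m$-dimensional actions, the smallest mean squared system error of any critic is of order $\min\{1,m/(\operatorname{tr}\Psi^{1/2})^2\}$, where $\Psi$ is the Fisher information of the actor. We also find the minimax error at every sample size. We then give a DPG algorithm that executes only its current deterministic policy. With a suitable Fourier actor, it finds an $\epsilon$-accurate stationary policy from $\tilde{\mathcal O}(m\epsilon^{-2})$ samples. It has no system error, and needs neither realizability nor regularity in the state. For two-layer ReLU actors on the $n$-dimensional sphere, the minimax gradient error from $M$ episodes is of order $1$ for $n\le2$, $(\log M)^{-2}$ for $n=3$, and $M^{-1+3/n}$ for $n\ge4$. In the last case, training both layers without exploration converges with $\tilde{\mathcal O}(\epsilon^{-2-6/(n-3)})$ samples.

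## 1 INTRODUCTION

Deterministic policy gradient (DPG) [Silver et al., 2014] underlies widely used reinforcement learning (RL) methods for continuous control, including DDPG [Lillicrap et al., 2016]. It improves a policy $\mu_\theta$ by moving each action along $\nabla_aQ^{\mu_\theta}(s,a)$. Trajectories of $\mu_\theta$, however, reveal the Q-function only on the graph $a=\mu_\theta(s)$, and the required derivative points away from this graph. The usual remedy is to perturb the actions or the parameters.

Whether such perturbations are needed is less clear than this argument suggests. Plappert et al. [2018] observed that DDPG learns good policies on several benchmarks with its noise switched off. Xiong et al. [2022] proved that noise-free on-policy DPG with a temporal difference (TD) critic reaches squared gradient norm $\epsilon+\mathcal O(\kappa^2)$ from $\mathcal O(\epsilon^{-2})$ samples. Their *system error* $\kappa$ is the distance between the TD fixed point and the critic that gives the true gradient. They leave it unbounded and attribute it to the limited capacity of the critic. The difficulty of learning without exploration is thus contained in $\kappa$.

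There are three obstacles to removing this term. (a) The action is a function of the state, so on-policy data confound the effect of one with that of the other. (b) The visitation distribution and the value function both depend on the entire policy. (c) Any randomness in the initial policy is drawn only once, and all later iterates depend on it.

*This paper determines how well a deterministic policy can learn its gradient from its own trajectories, and shows that DPG can converge with neither exploration noise nor system error.*

### 1.1 MAIN CONTRIBUTION

We first consider actors $\mu_\theta(s)=\theta^T\psi(s)\in\mathbb R^m$ with standard Gaussian initialization. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the Fisher information $\Psi=\mathbb E[\psi\psi^T]$, padded with zeros, and define

$$K_M=\sum_{j\le M}\sqrt{\lambda_j}+\Big(M\sum_{j>M}\lambda_j\Big)^{1/2},\qquad K_\infty=\operatorname{tr}\Psi^{1/2}.\tag{1}$$

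For homogeneous features with $\lambda_1$ of constant order, the minimax mean squared error of the gradient from $M$ on-policy episodes is $\Theta(\min\{1,m/K_M^2\})$ (Theorem 1). Our estimator remains accurate throughout training (Theorem 2). This gives a sample complexity of $\tilde{\mathcal O}(m\epsilon^{-2})$ for a Fourier actor (Corollary 1).

For two-layer ReLU actors, we find the minimax error in every state dimension, with a transition at dimension three (Theorem 3). Above this dimension, we prove convergence when both layers are trained (Theorem 4).

These results have two consequences for the understanding of DPG. (a) The unavoidable part of the system error is set by the *actor*, and no increase in the capacity of the critic removes it. (b) Model-free policy optimization is possible without perturbing the current policy, even if the Q-function is merely measurable in the state.

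Our analysis uses a whitened copy of the initial policy as an instrumental variable. Up to a small remainder, the resulting gradient error is a Gaussian divergence. We prove a maximal inequality for such divergences, which allows one draw of the initialization to serve all iterations.

### 1.2 RELATED WORK

**Convergence of DPG:** The closest work is Xiong et al. [2022], discussed above. Kumar et al. [2020], Saglam and Kalogerias [2024], Montenegro et al. [2024] and Na and Lee [2026] use random perturbations or smoothing. Parameter-space exploration [Rückstieß et al., 2008, Plappert et al., 2018] executes deterministic policies, but repeatedly draws new perturbations of the current one.

**Learning without exploration:** Greedy algorithms succeed in linear contextual bandits with diverse contexts [Kannan et al., 2018, Bastani et al., 2021]. There, a correctly specified model transfers information to untried actions. We have no such model.

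**Confounding and instruments:** Our instrument has the shift-share form of Adão et al. [2019] and Borusyak et al. [2022], with the initial weights as shocks. Datta and Stein [2025] study the slope of a linear regression between Gaussian fields in $n$ dimensions. They show that it can be estimated consistently when the regressor is less than $n/2$ degrees smoother than the confounder. For common covariance families this is sharp, apart from the boundary case. A random ReLU network has smoothness $3/2$, so their criterion anticipates the location of our threshold. We obtain minimax rates, including at the boundary, for nonlinear responses and Markov dynamics, and we handle adaptively chosen policies.

## 2 PRELIMINARY

### 2.1 PROBLEM SETUP

We consider a Markov decision process (MDP) with state space $\mathcal S$, action space $\mathbb R^m$ and discount factor $\gamma\in(0,1)$. Rewards are random, lie in $[0,1]$, and have mean $r(s,a)$. The initial distribution and the transitions have densities $p_0(s)$ and $p(s'|s,a)$ with respect to a known probability measure $\rho$ on $\mathcal S$.

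Integrals over states are with respect to $\rho$, and $\|\cdot\|_2$ is the $L^2(\rho)$ norm. We write $|\cdot|$ for Euclidean and Frobenius norms.

### 2.2 ON-POLICY DETERMINISTIC POLICY GRADIENT

A policy $\mu:\mathcal S\to\mathbb R^m$ has value function $V_\mu$ and Q-function $Q^\mu$. Let $\nu_\mu$ be its discounted visitation density, normalized to integrate to one. The objective is $J(\mu)=(1-\gamma)\int p_0V_\mu\in[0,1]$. Define

$$G_\mu(s)=\nabla_aQ^\mu(s,a)|_{a=\mu(s)},\qquad \Gamma_\mu=\nu_\mu G_\mu,\qquad W_\mu=\nu_\mu V_\mu .$$

For $J(\theta)=J(\mu_\theta)$, the DPG theorem reads

$$\nabla J(\theta)=\int\nabla_\theta\mu_\theta\,\Gamma_{\mu_\theta}.\tag{2}$$

We call $\theta$ an $\epsilon$-accurate stationary point if $|\nabla J(\theta)|^2\le\epsilon$.

To generate an *episode*, draw independent $t_1,t_2$ with $\mathbb P(t_i=t)=(1-\gamma)\gamma^t$ for $t\ge0$, and run $\mu$ from $p_0$ until time $t_1+t_2$. Record the state $s$ at time $t_1$ and the sum $Y$ of the rewards at times $t_1,\dots,t_1+t_2$. Then

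$$s\sim\nu_\mu,\qquad \mathbb E[Y|s]=V_\mu(s),\qquad \mathbb E[Y^2|s]\le 2(1-\gamma)^{-2}.\tag{3}$$

An episode has at most $2/(1-\gamma)$ steps in expectation. We count samples in episodes.

### 2.3 SYSTEM ERROR

The fixed point of an on-policy critic is a function of the law of the current policy's trajectories. This law does not determine the gradient. For example, if transitions ignore the action, the Bernoulli rewards with means $\frac12\pm\frac14\sin(a_1-\mu_\theta(s)_1)$ give identical data and opposite gradients at $\theta$.

These two MDPs are built with knowledge of $\theta$. In applications the MDP is fixed first and the actor is then initialized at random. We study the error that remains in this setting.

## 3 EXPLORATION-FREE DPG WITH LINEAR ACTORS

In this section $\mu_\theta(s)=\theta^T\psi(s)$, with features $\psi:\mathcal S\to\mathbb R^N$ and $\theta\in\mathbb R^{N\times m}$. We set $\Psi=\int\psi\psi^T$. This is the Fisher information of a deterministic policy in the sense of Xiong et al. [2022], taken per action coordinate and under $\rho$.

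### 3.1 ALGORITHM

**Definition 1.** *For $b\ge0$ and $0<\sigma\le v$, a map $k:\mathcal S\to\mathbb R^N$ is a $(b,\sigma,v)$-instrument if*

$$\int|k^T\psi-1|\le b,\qquad \int kk^T\preceq\sigma^2I,\qquad \int|k|^2\le v^2 .$$

*We write $\Lambda=\log(2+(1+v)/\sigma)$.*

The instrument is chosen from $\psi$ and $\rho$ alone. Algorithm 1, which we call DPG with an instrumental variable (DPG-IV), forms the function $\xi(s)=\theta_0^Tk(s)$ once. It then uses $Y\xi(s)$ in place of the action gradient of a critic. The function $\xi$ is never added to an action.

**Algorithm 1** DPG-IV

1. **Input:** $\theta_0$, $\xi$, stepsize $\alpha$, batch size $M$, number of iterations $T$.
2. **for** $t=0,\dots,T-1$ **do**
3. &emsp;Run $M$ episodes of $\mu_{\theta_t}$ and record $(s_{t,j},Y_{t,j})_{j=1}^M$.
4. &emsp;$h_t=\frac1M\sum_{j}\nabla_\theta\mu_{\theta_t}(s_{t,j})\,Y_{t,j}\,\xi(s_{t,j})$.
5. &emsp;$\theta_{t+1}=\theta_t+\alpha h_t$.
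6. **end for**
7. **Output:** $\hat\theta$, chosen uniformly from $\theta_0,\dots,\theta_{T-1}$.

For a linear actor, each summand in line 4 is the matrix $Y\psi(s)\xi(s)^T$.

### 3.2 TECHNICAL ASSUMPTIONS

**Assumption 1.** *There is $L\ge1$ such that (1) $p_0\le L$ and $p\le L$; (2) for all $s,s'$, the functions $a\mapsto r(s,a)$ and $a\mapsto p(s'|s,a)$ have gradients that are bounded by $L$ and $L$-Lipschitz.*

This is a model-level version of the smoothness in the action assumed by Xiong et al. [2022]. Only measurability is required in the state.

**Assumption 2.** *The features satisfy $|\psi(s)|\le1$ and $\Psi\ne0$. The entries of $\theta_0$ are i.i.d. $\mathcal N(0,1)$, independent of the MDP.*

Unless stated otherwise, $C$ and $c$ denote positive constants that depend only on $L$ and $\gamma$.

The upper bound in Theorem 1 also involves a measure of homogeneity. Let $Z_\tau(s)=\psi(s)^T(\Psi+\tau^2I)^{-1/2}\psi(s)$. The *coherence* $\chi\in[1,\infty]$ is the least number such that $Z_\tau(s)\ge\chi^{-1}\int Z_\tau$ for all $s$ and all $\tau>0$.

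We have $\chi=1$ whenever a transitive group of transformations preserves both $\rho$ and the kernel $\psi(s)^T\psi(s')$. Indeed, the group then acts on the features by orthogonal maps that commute with $\Psi$, so $Z_\tau$ is constant. Fourier features are an example.

### 3.3 CONVERGENCE RESULT

We first determine how much on-policy data reveal. Define

$$\mathcal E_M=\inf_{\hat g}\ \sup_{\text{MDP}}\ \mathbb E\,|\hat g-\nabla J(\theta_0)|^2 .$$

The supremum is over MDPs that satisfy Assumption 1, and the expectation includes $\theta_0$. The estimator may use $\psi$, $\theta_0$, and everything observed in $M$ episodes of $\mu_{\theta_0}$. For $M=\infty$, it is given the exact law of the trajectories.

**Theorem 1.** *Under Assumption 2, for every $M\in\{1,2,\dots,\infty\}$,*

$$c\,\lambda_1^3\min\Big\{1,\frac m{K_M^2}\Big\}\ \le\ \mathcal E_M\ \le\ C\min\Big\{1,\frac{\chi^2m}{K_M^2}\Big\}.$$

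The eigenvalue $\lambda_1$ is of constant order if, for example, the actor has a bias feature of constant size. If $\chi$ is also bounded, the two bounds match in the sample size, the action dimension and the rest of the spectrum.

Taking $M=\infty$ shows that the optimal system error is then of order $\min\{1,m/(\operatorname{tr}\Psi^{1/2})^2\}$. The lower bound applies to the gradient computed from any on-policy TD fixed point, whatever features the critic uses. Although $\operatorname{tr}\Psi\le1$, the quantity $\operatorname{tr}\Psi^{1/2}$ can be of order $\sqrt N$. The system error can therefore vanish as the actor grows.

The next theorem shows that the same initialization can be used throughout training. It needs no condition on $\chi$ or on the smallest eigenvalue of $\Psi$. Let $L_J\in[1,C]$ be a Lipschitz constant of $\nabla J$, which exists by Lemma 1 in Appendix A.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, and let $\epsilon,\eta\in(0,1)$. Let $k$ be a $(b,\sigma,v)$-instrument with*

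$$b\le c\,\eta\sqrt\epsilon,\qquad m\sigma\Lambda\le c\,\eta^2\epsilon .$$

*Set $\alpha=1/L_J$, $T=\lceil L_J/\epsilon\rceil$ and $M=\lceil Cmv^2/(\eta\epsilon)\rceil$. With probability at least $1-3\eta$, the output of DPG-IV satisfies $|\nabla J(\hat\theta)|^2\le8\epsilon/\eta$.*

As an example, let $\mathcal S=[0,2\pi)^n$ with $\rho$ uniform. Let $\omega_1,\omega_2,\dots$ list the nonzero integer vectors up to sign. The *Fourier actor* has a constant feature $a_0$ and finitely many pairs $a_j\cos(\omega_j\cdot s)$, $a_j\sin(\omega_j\cdot s)$, $j=1,2,\dots$. Here $a_j\propto(j+1)^{-1/2}/\log(j+2)$, normalized so that $\sum_{j\ge0}a_j^2=1$.

**Corollary 1.** *Under Assumption 1, DPG-IV with a Fourier actor of any width above a threshold $\tilde{\mathcal O}(m^2\epsilon^{-2})$ finds an $\epsilon$-accurate stationary point with probability at least $0.99$, using $\tilde{\mathcal O}(m\epsilon^{-2})$ episodes.*

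Up to logarithms, this is the rate of Xiong et al. [2022] with the system error removed. The guarantee concerns the true gradient of the policy that is being executed.

### 3.4 PROOF SKETCH OF THEOREMS 1 AND 2

**Step I: Writing the error as a Gaussian divergence.** Let $\theta_t=\theta_0+\Delta$. The mean of $h_t$ in a direction $z$ is $\langle\theta_0,u(\theta_0)\rangle$, where $u(\theta)=\int W_{\mu_{\theta+\Delta}}k\mu_z^T$. Since $k^T\psi\approx1$, the divergence of $u$ is the true directional derivative of $J$, up to $\mathcal O(b+\sigma)$. The error is therefore essentially $\langle\theta_0,u\rangle-\operatorname{div}u$. For fixed $\Delta$, this has mean zero and size $\mathcal O(\sigma)$ by Gaussian integration by parts.

**Step II: Controlling all nearby policies at once.** The actual $\Delta$ depends on $\theta_0$. We split the Gaussian divergence into dyadic scales of the Ornstein–Uhlenbeck semigroup and bound each scale by Gaussian comparison. This gives an error of $\mathcal O(b+mR\sigma\Lambda)$ uniformly over $|\Delta|\le R$. Gradient ascent needs only $R=\mathcal O(\epsilon^{-1/2})$.

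**Step III: Hiding the effect of the action.** For the lower bound, we put into the reward a Gaussian function of the state whose spectrum is proportional to $\sqrt{\lambda_j}$. It masks the first $M$ spectral components of the policy, and reward noise masks the rest. These two effects produce the two terms in (1).

## 4 EXPLORATION-FREE DPG WITH RELU ACTORS

### 4.1 ALGORITHM

Let $\mathcal S$ be the unit sphere $\mathbb S^n\subset\mathbb R^{n+1}$, with $\rho$ uniform. Consider

$$\mu_\theta(s)=\frac1{\sqrt N}\sum_{i=1}^Nc_i\,(w_i\cdot s)_+,\qquad\theta=(c_i,w_i)_{i\le N},$$

with independent initial weights $c_i^0\sim\mathcal N(0,I_m)$ and $w_i^0\sim\rho$. We take the derivative of $(\cdot)_+$ at zero to be zero and define $\nabla J$ by (2). This is the ordinary gradient whenever no $w_i$ vanishes.

Let $d_\ell$ be the dimension of the spherical harmonics of degree $\ell$. Let $P_\ell$ be the corresponding Gegenbauer polynomial with $P_\ell(1)=1$, and expand $(t)_+=\sum_\ell a_\ell d_\ell P_\ell(t)$. For a cutoff $\ell_*$, define

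$$Z=\sum_{\ell\le\ell_*}|a_\ell|d_\ell,\qquad \Phi(t)=\frac1Z\sum_{\ell\le\ell_*,\ a_\ell\ne0}\operatorname{sgn}(a_\ell)\,d_\ell P_\ell(t).\tag{4}$$

We run Algorithm 1 on both layers with $\xi(s)=N^{-1/2}\sum_ic_i^0\,\Phi(w_i^0\cdot s)$. Thus $\xi$ is the initial network with its activation replaced by the polynomial $\Phi$.

### 4.2 CONVERGENCE RESULT

In this section, constants may also depend on $n$ and $m$. Let $\mathcal E_M^{\rm ReLU}$ be the minimax error for the output-layer gradient at initialization, with the MDP fixed before either layer is drawn.

**Theorem 3.** *For $M\ge3$ and $N\ge M\log M$,*

$$\mathcal E_M^{\rm ReLU}\asymp\begin{cases}1,&n\le2,\\(\log M)^{-2},&n=3,\\M^{-1+3/n},&n\ge4.\end{cases}$$

*The lower bounds hold for every width. For $n\le2$, the lower bound also holds for $M=\infty$.*

Hence a ReLU actor can learn its gradient from polynomially many of its own episodes exactly when $n\ge4$. In all of these dimensions it can also be trained.

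**Theorem 4.** *Suppose that Assumption 1 holds, $n\ge4$, $\epsilon\in(0,1)$ and $N\ge C\epsilon^{-18}$. For suitable $\ell_*,\alpha,M,T$, DPG-IV returns an $\epsilon$-accurate stationary point with probability at least $0.99$, using at most*

$$C\,\epsilon^{-2-6/(n-3)}(\log N)^{C}$$

*episodes. Stationarity is with respect to both layers.*

We have not optimized the width. For comparison, Gaussian action noise of scale $\tau$ gives the usual one-point estimator a bias of $\mathcal O(\tau)$ and a variance of $\mathcal O(\tau^{-2})$, which leads to the bound $\mathcal O(\epsilon^{-3})$. The exponent in Theorem 4 is smaller for $n\ge10$, and it tends to $2$ as $n$ grows.

## 5 CONCLUSION

We characterized the system error of noise-free on-policy DPG by the spectrum of the actor's Fisher information. We also showed that a single random initialization can supply all the variation in actions that convergence requires.

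Several questions remain. Our lower bounds concern estimation from one policy, so they do not restrict methods that explore by comparing different iterates. We do not know whether the exponent in Theorem 4 is optimal, or whether a standard neural TD critic can match our Monte Carlo estimator. Finally, our guarantees concern stationarity, and global optimality would need further structure.

# Supplementary Materials

## A REGULARITY OF THE MDP

**Lemma 1.** *Suppose that Assumption 1 holds. For every bounded measurable policy $\mu$, there is a kernel $\Xi_\mu:\mathcal S^2\to\mathbb R^m$ such that the derivatives of $J$ and $W_\mu$ in a bounded direction $x:\mathcal S\to\mathbb R^m$ are*

$$DJ(\mu)[x]=\int\Gamma_\mu\cdot x,\qquad DW_\mu[x](s)=\Gamma_\mu(s)\cdot x(s)+\int\Xi_\mu(s,s')\cdot x(s')\,\rho(ds').\tag{5}$$

*The functions $W_\mu,\Gamma_\mu,\Xi_\mu$ are bounded by $C$. For a second policy $\mu'$, put $y(s)=|\mu(s)-\mu'(s)|$ and $X(s)=|x(s)|+\|x\|_2$. Then*

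$$\|W_\mu-W_{\mu'}\|_2+\|\Gamma_\mu-\Gamma_{\mu'}\|_2\le C\|y\|_2,\tag{6}$$

$$|DW_\mu[x]|\le CX,\qquad\|DW_\mu[x]-DW_{\mu'}[x]\|_2\le C\|Xy\|_2.\tag{7}$$

*In particular, $\nabla J$ is $C$-Lipschitz for a linear actor with $|\psi|\le1$.*

*Proof.* We identify kernels with integral operators. Let $p_\mu(s,s')=p(s'|s,\mu(s))$, $r_\mu(s)=r(s,\mu(s))$, and $A_\mu=\sum_{t\ge1}\gamma^tp_\mu^t$. Every power of $p_\mu$ has a kernel bounded by $L$, so $0\le A_\mu(s,s')\le L/(1-\gamma)$. We have

$$V_\mu=(I+A_\mu)r_\mu,\qquad\nu_\mu=(1-\gamma)(I+A_\mu^*)p_0,$$

$$G_\mu(s)=\nabla_ar(s,\mu(s))+\gamma\int\nabla_ap(s'|s,\mu(s))V_\mu(s')\,\rho(ds'),$$

and all three functions are bounded by $C$.

Put $\bar y=\|y\|_2$. We have $|p_\mu-p_{\mu'}|(s,s')\le Ly(s)$. The resolvent identity $A_\mu-A_{\mu'}=\gamma(I+A_\mu)(p_\mu-p_{\mu'})(I+A_{\mu'})$ therefore gives $|A_\mu-A_{\mu'}|(s,s')\le C(y(s)+\bar y)$. The formulas above then yield

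$$|\nu_\mu-\nu_{\mu'}|\le C\bar y,\qquad|V_\mu-V_{\mu'}|+|G_\mu-G_{\mu'}|\le C(y+\bar y),$$

which proves (6).

By Assumption 1, $p_{\mu+tx}$ and $r_{\mu+tx}$ are differentiable in $t$ in the supremum norm, and hence so are $V$ and $\nu$. Differentiating $V=r_\mu+\gamma p_\mu V$ gives $\dot V=(I+A_\mu)(G_\mu\cdot x)$. This proves the formula for $DJ$. Differentiating $\nu=(1-\gamma)p_0+\gamma p_\mu^*\nu$ gives $\dot\nu(s)=\int B_\mu(s,s')\cdot x(s')\rho(ds')$, where

$$B_\mu(s,s')=\gamma\nu_\mu(s')\Big[\nabla_ap(s|s',\mu(s'))+\int\nabla_ap(s''|s',\mu(s'))A_\mu(s'',s)\,\rho(ds'')\Big].$$

Thus (5) holds with the bounded kernel

$$\Xi_\mu(s,s')=\nu_\mu(s)A_\mu(s,s')G_\mu(s')+V_\mu(s)B_\mu(s,s').$$

The preceding estimates give $|\Xi_\mu-\Xi_{\mu'}|(s,s')\le C(y(s)+y(s')+\bar y)$. Substituting in (5), we obtain

$$\|DW_\mu[x]-DW_{\mu'}[x]\|_2\le C\big(\|xy\|_2+\|x\|_2\|y\|_2\big)\le 2C\|Xy\|_2 .$$

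The first bound in (7) is immediate from (5). The last claim follows from (2) and (6). ∎

## B ERROR OF THE INSTRUMENTED GRADIENT

Throughout this section, $\theta,\zeta,\zeta'$ are independent standard Gaussian vectors whenever they appear under an expectation. For a bounded $C^1$ vector field $u$ with bounded derivative, its Gaussian divergence is $\delta(u)(\theta)=\langle\theta,u(\theta)\rangle-\operatorname{div}u(\theta)$.

### B.1 SUPPORTING LEMMAS

We use two standard facts. The first is [Nualart, 2006, Proposition 1.3.1]

$$\mathbb E\,\delta(u)^2\le\mathbb E|u|^2+\mathbb E|Du|^2.\tag{8}$$

The second is the Sudakov–Fernique inequality [Vershynin, 2018, Theorem 7.2.11]. It states that if every increment of one centered Gaussian process has variance at most that of a second, then its expected supremum is at most that of the second.

For $q\in(0,1)$, let $O_qf(\theta)=\mathbb E_\zeta f(q\theta+\sqrt{1-q^2}\,\zeta)$. The following maximal inequality uses the Gaussian rotation argument of Maurey and Pisier; see Pisier [1988].

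**Lemma 2.** *Let $(u_i)$ be vector fields indexed by a compact metric space, with $u_i(\theta)$ and $Du_i(\theta)$ bounded and jointly continuous in $(i,\theta)$. Suppose that for every fixed $\theta$,*

$$\mathbb E_\zeta\sup_i|\langle\zeta,u_i(\theta)\rangle|\le S,\qquad\mathbb E_{\zeta,\zeta'}\sup_i|\langle\zeta,Du_i(\theta)\zeta'\rangle|\le S.$$

*Then for $q_j=\exp(-2^{-j})$ and every integer $j\ge0$,*

$$\mathbb E\sup_i|O_{q_j}\delta(u_i)(\theta)|\le(2j+1)S.$$

*Proof.* Write $q=\cos t$ with $t\in(0,\pi/2)$, and set $\theta(t)=\theta\cos t+\zeta\sin t$. For each $t$, the vectors $\theta(t)$ and $\theta'(t)=-\theta\sin t+\zeta\cos t$ are independent standard Gaussians.

Let $w$ be a bounded $C^1$ field with bounded derivative. Integration by parts gives $\mathbb E_\zeta\langle\zeta,w(\theta(t))\rangle=\sin t\;O_q\operatorname{div}w$. Also, $\operatorname{div}O_qw=q\,O_q\operatorname{div}w$. Expanding each expression with these two identities shows that

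$$O_q\delta(w)=q\,\delta(O_qw)=-\cot t\;\mathbb E_\zeta\langle\theta'(t),w(\theta(t))\rangle.\tag{9}$$

For a family of such fields, Jensen's inequality now gives

$$\mathbb E\sup_i|O_q\delta(w_i)|\le\cot t\;\mathbb E\sup_i|\langle\zeta,w_i(\theta)\rangle|.\tag{10}$$

Since $\cot(\arccos e^{-1})<1$, this proves the case $j=0$.

Next, $u_i(\theta)-O_qu_i(\theta)=-\mathbb E_\zeta\int_0^tDu_i(\theta(\tau))\theta'(\tau)\,d\tau$. Hence

$$\mathbb E\sup_i|\langle\zeta',(u_i-O_qu_i)(\theta)\rangle|\le tS.$$

By (9) and $O_{q^2}=O_qO_q$,

$$O_q\delta(u_i)-O_{q^2}\delta(u_i)=O_q\delta(w_i),\qquad w_i=(1-q)u_i+q(u_i-O_qu_i).$$

By (10), the expected supremum of the absolute value of this difference is at most $\cot t\,(1-\cos t+t)S$. This is at most $2S$, because $1-\cos t\le t\le\tan t$. Since $q_j^2=q_{j-1}$, induction completes the proof. ∎

### B.2 POINTWISE AND UNIFORM BOUNDS

For use in Theorem 4, we allow the policy to move along a second feature map $\phi:\mathcal S\to\mathbb R^{N'}$ with $|\phi|\le1$. For $z,\Delta\in\mathbb R^{N'\times m}$, write $f_z=z^T\phi$ and define

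$$\operatorname{err}_{z,\Delta}(\theta)=\int\big(W_\mu\,\theta^Tk-\Gamma_\mu\big)\cdot f_z,\qquad\text{where }\mu=\mu_\theta+f_\Delta .$$

When $\phi=\psi$, equations (2) and (3) show that Algorithm 1 satisfies

$$\langle\bar h_t-\nabla J(\theta_t),z\rangle=\operatorname{err}_{z,\theta_t-\theta_0}(\theta_0),\qquad\mathbb E_t|h_t-\bar h_t|^2\le\frac{C\|\xi\|_2^2}M.\tag{11}$$

Here $\mathbb E_t$ conditions on the past, including $\theta_0$, and $\bar h_t=\mathbb E_th_t$. We also have $\mathbb E\|\xi\|_2^2\le mv^2$.

**Proposition 1.** *Suppose that Assumptions 1 and 2 hold and that $k$ is a $(b,\sigma,v)$-instrument. Then, for every $R\ge0$,*

$$\mathbb E\sup_{|z|\le1}\operatorname{err}_{z,0}(\theta)^2\le C(b^2+m\sigma^2),\tag{12}$$

$$\mathbb E\sup_{|z|\le1,\ |\Delta|\le R}|\operatorname{err}_{z,\Delta}(\theta)|\le C\big(b+m(1+R)\sigma\Lambda\big).\tag{13}$$

*Proof.* Since $\int kk^T\preceq\sigma^2I$, every scalar- or vector-valued $f\in L^2(\rho)$ satisfies

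$$\Big|\int kf^T\Big|\le\sigma\|f\|_2.\tag{14}$$

**Step I: Reducing to a Gaussian divergence.** Define $u_{z,\Delta}(\theta)=\int W_\mu kf_z^T\in\mathbb R^{N\times m}$. Then

$$\langle\theta,u_{z,\Delta}(\theta)\rangle=\int W_\mu(\theta^Tk)\cdot f_z,\qquad Du_{z,\Delta}(\theta)x=\int DW_\mu[\mu_x]\,kf_z^T.$$

By Lemma 1, these fields have the regularity required in Lemma 2. Taking the trace of $Du_{z,\Delta}$ and using (5) gives

$$\operatorname{div}u_{z,\Delta}=\int(k^T\psi)\,\Gamma_\mu\cdot f_z+\int\psi(s')^T\Big[\int k(s)\,\big(\Xi_\mu(s,s')\cdot f_z(s)\big)\,\rho(ds)\Big]\rho(ds').$$

The first term is within $Cb|z|$ of $\int\Gamma_\mu\cdot f_z$. By (14), the bracket has norm at most $C\sigma|z|$. Therefore, for all $\theta$ and $\Delta$,

$$|\operatorname{err}_{z,\Delta}-\delta(u_{z,\Delta})|\le C(b+\sigma)|z|.\tag{15}$$

**Step II: Proving the pointwise bound.** Let $z$ and $x$ range over orthonormal bases of their respective spaces. We have $\sum_z|f_z(s)|^2\le m$. We also have $\sum_xDW_\mu[\mu_x](s)^2\le C$, because $x\mapsto DW_\mu[\mu_x](s)$ is a linear functional of norm at most $C$. By (8) and (14),

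$$\sum_z\mathbb E\,\delta(u_{z,0})^2\le\sigma^2\,\mathbb E\int\Big(W_\mu^2+\sum_xDW_\mu[\mu_x]^2\Big)\sum_z|f_z|^2\le Cm\sigma^2.$$

Since $\delta(u_{z,0})$ is linear in $z$, this and (15) prove (12).

**Step III: Verifying the hypotheses of Lemma 2.** From now on, suprema are over $|z|\le1$ and $|\Delta|\le R$. Suppose that scalar functions $F_\Delta$ and $X$ satisfy

$$|F_\Delta|\le X,\qquad\|F_\Delta-F_{\Delta'}\|_2\le\|Xf_{\Delta-\Delta'}\|_2 .$$

Let $\Sigma=\int X^2\phi\phi^T$, so that $\operatorname{tr}\Sigma\le\|X\|_2^2$. By (14), the increments of the Gaussian process $\langle\zeta,\int F_\Delta kf_z^T\rangle$ have variance at most

$$\sigma^2\|F_\Delta f_z-F_{\Delta'}f_{z'}\|_2^2\le2\sigma^2\big(|\Sigma^{1/2}(z-z')|^2+|\Sigma^{1/2}(\Delta-\Delta')|^2\big).$$

We compare it with $\sqrt2\sigma(\langle\zeta_1,\Sigma^{1/2}z\rangle+\langle\zeta_2,\Sigma^{1/2}\Delta\rangle)$, for independent standard Gaussians $\zeta_1,\zeta_2$. The Sudakov–Fernique inequality and symmetry in $z$ give

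$$\mathbb E_\zeta\sup\Big|\Big\langle\zeta,\int F_\Delta kf_z^T\Big\rangle\Big|\le\sqrt{2m}\,\sigma(1+R)\|X\|_2 .$$

Fix $\theta$. By (6), this bound applies to $F_\Delta=W_\mu$ with $X=C$. By (7), it also applies, for fixed $\zeta'$, to $F_\Delta=DW_\mu[\mu_{\zeta'}]$ with $X=C(|\mu_{\zeta'}|+\|\mu_{\zeta'}\|_2)$. Since $\mathbb E\|\mu_{\zeta'}\|_2\le\sqrt m$, the hypotheses of Lemma 2 hold with $S=Cm(1+R)\sigma$. Together with (15), this yields

$$\mathbb E\sup|O_{q_j}\operatorname{err}_{z,\Delta}|\le C(b+\sigma)+(2j+1)S.\tag{16}$$

**Step IV: Removing the smoothing.** For any $x$, inequality (6) gives

$$\sup|\operatorname{err}_{z,\Delta}(\theta)-\operatorname{err}_{z,\Delta}(\theta-x)|\le C\|\mu_x\|_2\big(1+\|\theta^Tk\|_2\big)+C\|x^Tk\|_2 .$$

Take $x=(1-q_j)\theta-(1-q_j^2)^{1/2}\zeta$. Its entries are independent centered Gaussians of variance $2(1-q_j)\le2^{1-j}$. By the Jensen and Cauchy–Schwarz inequalities,

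$$\mathbb E\sup|\operatorname{err}_{z,\Delta}-O_{q_j}\operatorname{err}_{z,\Delta}|\le Cm(1+v)2^{-j/2}.$$

For $j=\lceil2\log_2((1+v)/\sigma)\rceil$, the right side is at most $Cm\sigma$, and $2j+1\le C\Lambda$. Adding (16) proves (13). ∎

## C PROOF OF THEOREM 1

### C.1 SUPPORTING LEMMAS

**Lemma 3.** *Suppose that Assumption 2 holds. Let $(\mathcal H_\ell)$ be a finite or countable family of orthogonal subspaces of $L^2(\rho)$, with finite dimensions $d_\ell$ and projections $\Pi_\ell$. Suppose that $e_\ell=(\sum_i\|\Pi_\ell\psi_i\|_2^2)^{1/2}>0$, and put*

$$K'=\sum_\ell e_\ell\sqrt{d_\ell},\qquad e_*^2=\operatorname{tr}\Psi-\sum_\ell e_\ell^2,\qquad K=K'+\sqrt M\,e_*.$$

*Assume that $K<\infty$, where $\sqrt M e_*=0$ if $e_*=0$. Let $z\in\mathbb R^N$ be a unit vector and $\beta=\int|z^T\psi|$. There is a prior on MDPs satisfying Assumption 1 under which every estimator has mean squared error at least*

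$$c\,\beta^3\min\{1,m/K^2\}.$$

*The prior depends on $\psi$ only through $(\mathcal H_\ell,e_\ell)$, $e_*$, $\beta$ and $\operatorname{sgn}(z^T\psi)$, where $\operatorname{sgn}0=1$.*

*Proof.* We use Assouad's method. Let $f$ be a centered Gaussian element of $\bigoplus_\ell\mathcal H_\ell$ with independent coordinates, each coordinate in $\mathcal H_\ell$ having variance $e_\ell/(K'\sqrt{d_\ell})$. Then $\mathbb E\|f\|_2^2=1$. Independently, let $\omega$ be uniform on $\{\pm1\}^m$. Set

$$h=\min\Big\{\frac1{\sqrt m},\frac{\sqrt{1-\gamma}}{4K}\Big\},\qquad\iota=\frac{\sqrt\beta}{10}.$$

The MDP has $p_0=p=1$ and Bernoulli rewards with mean

$$r(s,a)=\tfrac12+\tfrac14\operatorname{sgn}(z^T\psi(s))\sin\big(\iota(f(s)+h\,\omega\cdot a)\big).$$

It satisfies Assumption 1 and is independent of $\theta_0$. Given $\theta_0$, the data depend on $(f,\omega)$ only through $U=f+h\,\omega\cdot\mu_{\theta_0}$.

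**Step I: The gradient reveals $\omega$.** By (2), $z^T\nabla J(\theta_0)=g\,\omega^T$, where

$$g=\frac{\iota h}4\int|z^T\psi|\cos(\iota U)\ge\frac{\iota h}4\Big(\beta-\frac{\iota^2\|U\|_2^2}2\Big).$$

We have $\mathbb E\|U\|_2^2\le1+mh^2\le2$. With probability at least $0.98$, therefore, $\|U\|_2^2\le100$ and $g\ge g_0:=\iota h\beta/8$.

**Step II: The data do not reveal $\omega$.** Fix a coordinate $l$, and condition on $\theta_0$ and on the other signs. Write the $l$-th coordinate of $\mu_{\theta_0}$ as $\mu'+\mu''$, where $\mu'$ is its projection onto $\bigoplus_\ell\mathcal H_\ell$. Averaging over $\theta_0$ gives $\mathbb E\|\Pi_\ell\mu'\|_2^2=e_\ell^2$ and $\mathbb E\|\mu''\|_2^2=e_*^2$. Changing $\omega_l$ from $-1$ to $1$ adds $2h\mu'+2h\mu''$ to $U$. We add these two terms in turn.

Adding $2h\mu'$ shifts the Gaussian law of $f$. The Kullback–Leibler (KL) divergence of this shift is

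$$2h^2\sum_\ell\frac{K'\sqrt{d_\ell}}{e_\ell}\|\Pi_\ell\mu'\|_2^2,$$

whose mean is $2h^2K'^2$. By data processing, it bounds the divergence between the laws of the data.

Adding $2h\mu''$ changes the mean reward at $s$ by at most $h|\mu''(s)|/2$. Bernoulli laws with means $x,x'\in[1/4,3/4]$ have divergence at most $\frac{16}3(x-x')^2$. The states are i.i.d. from $\rho$, and their expected number is at most $2M/(1-\gamma)$. Even if $f$ is revealed, this step therefore has mean divergence at most $8Mh^2e_*^2/(3(1-\gamma))$. If $e_*=0$, this step changes nothing, which covers $M=\infty$.

By the Pinsker and Jensen inequalities, the mean total variation distance between the cases $\omega_l=\pm1$ is at most

$$hK'+he_*\sqrt{\frac{4M}{3(1-\gamma)}}\le\frac{2hK}{\sqrt{1-\gamma}}\le\frac12 .$$

Hence, for any estimator $\hat g$, the sign of $(z^T\hat g)_l$ differs from $\omega_l$ with probability at least $1/4$. By Step I, the error in this coordinate is at least $g_0$ with probability at least $0.23$. Summing over $l$ gives a risk of at least $0.23\,mg_0^2\ge c\beta^3\min\{1,m/K^2\}$. ∎

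### C.2 PROOF OF THEOREM 1

**Lower bound.** Let $z_j$ be orthonormal eigenvectors of $\Psi$. Apply Lemma 3 with $\mathcal H_j=\operatorname{span}(z_j^T\psi)$, for those $j\le M$ with $\lambda_j>0$. Then $e_j=\sqrt{\lambda_j}$ and $K=K_M$. The choice $z=z_1$ gives $\beta\ge\int(z_1^T\psi)^2=\lambda_1$.

**Upper bound.** The zero estimator has risk at most $C$. Since $K_N=K_\infty$, it remains to treat finite $M$ and finite $\chi$. By (11) and (12), the estimator $h_0$ satisfies

$$\mathbb E|h_0-\nabla J(\theta_0)|^2\le C\big(b^2+m\sigma^2+mv^2/M\big).\tag{17}$$

Let $K=K_M$, $K'=\sum_{j\le M}\sqrt{\lambda_j}$, $e_*^2=\sum_{j>M}\lambda_j$ and $\tau=K/M$. Choose

$$k(s)=\frac{(\Psi+\tau^2I)^{-1/2}\psi(s)}{Z_\tau(s)}.$$

Then $k^T\psi=1$, so $b=0$. For $j>M$ we have $\sqrt{\lambda_j}\le K'/M\le\tau$. Applying Cauchy–Schwarz to the first $M$ terms gives

$$\int Z_\tau\ge\sum_j\frac{\lambda_j}{\sqrt{\lambda_j}+\tau}\ge\frac{K'^2}{K'+M\tau}+\frac{e_*^2}{2\tau}\ge\frac{K'^2+Me_*^2}{2K}\ge\frac K4 .$$

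It follows that $\int kk^T\preceq(4\chi/K)^2\,\Psi(\Psi+\tau^2I)^{-1}$. The matrix $\Psi(\Psi+\tau^2I)^{-1}$ has norm at most $1$ and trace at most $M+e_*^2/\tau^2\le2M$. We may therefore take $\sigma=4\chi/K$ and $v^2=2M\sigma^2$ in (17), which completes the proof. ∎

## D PROOF OF THEOREM 2 AND COROLLARY 1

### D.1 SUPPORTING LEMMAS

The next lemma is a stopped version of the standard analysis of stochastic gradient ascent.

**Lemma 4.** *Let $F$ take values in $[0,1]$ and have a $(1/\alpha)$-Lipschitz gradient, with $\alpha\le1$. Let $\epsilon,\eta\in(0,1)$, $T=\lceil1/(\alpha\epsilon)\rceil$ and $R=16/(\eta\sqrt\epsilon)$. Suppose that $\theta_{t+1}=\theta_t+\alpha h_t$, and that whenever $|\theta_t-\theta_0|\le R$,*

$$|\bar h_t-\nabla F(\theta_t)|^2\le\epsilon,\qquad\mathbb E_t|h_t-\bar h_t|^2\le\epsilon.$$

*Then, with probability at least $1-\eta$, a uniformly chosen $\hat\theta\in\{\theta_0,\dots,\theta_{T-1}\}$ satisfies $|\hat\theta-\theta_0|\le R$ and $|\nabla F(\hat\theta)|^2\le8\epsilon/\eta$.*

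*Proof.* Let $\tau$ be the minimum of $T$ and the first time at which $|\theta_t-\theta_0|>R$. For $t<\tau$, smoothness gives

$$\mathbb E_tF(\theta_{t+1})-F(\theta_t)\ge\alpha\langle\nabla F(\theta_t),\bar h_t\rangle-\frac\alpha2(|\bar h_t|^2+\epsilon)\ge\frac\alpha2\big(|\nabla F(\theta_t)|^2-2\epsilon\big).$$

Summing, we obtain $\mathbb E\sum_{t<\tau}|\nabla F(\theta_t)|^2\le2/\alpha+2\epsilon T\le4\epsilon T$. For $t<\tau$ we also have $\mathbb E_t|h_t|\le|\nabla F(\theta_t)|+2\sqrt\epsilon$. By Cauchy–Schwarz,

$$\mathbb E|\theta_\tau-\theta_0|\le4\alpha T\sqrt\epsilon\le8/\sqrt\epsilon .$$

Markov's inequality gives $\mathbb P(\tau<T)\le\eta/2$. It also bounds by $\eta/2$ the probability that the chosen index is below $\tau$ and $|\nabla F(\hat\theta)|^2>8\epsilon/\eta$. ∎

### D.2 PROOF OF THEOREM 2

Take $\phi=\psi$ and $R=16/(\eta\sqrt\epsilon)$. If the constant $c$ in the theorem is small enough, the right side of (13) is at most $\eta\sqrt\epsilon$. By Markov's inequality, with probability at least $1-2\eta$ over $\theta_0$,

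$$\sup_{|z|\le1,\ |\Delta|\le R}|\operatorname{err}_{z,\Delta}(\theta_0)|\le\sqrt\epsilon\qquad\text{and}\qquad\|\xi\|_2^2\le mv^2/\eta.$$

Condition on such a $\theta_0$. By (11) and the choice of $M$, the hypotheses of Lemma 4 hold with $F=J$. The theorem follows. ∎

### D.3 PROOF OF COROLLARY 1

For $j=1,\dots,d$, let the entries of $k$ corresponding to the $j$-th pair be $\cos(\omega_j\cdot s)/Z$ and $\sin(\omega_j\cdot s)/Z$, where $Z=\sum_{j=1}^da_j\asymp\sqrt d/\log d$. Set its other entries to zero. Then $k^T\psi=1$.

By orthogonality, we may take $b=0$, $\sigma=1/Z$ and $v^2=d/Z^2=\mathcal O(\log^2d)$. Apply Theorem 2 with $\eta=1/300$ and accuracy parameter $\eta\epsilon/8$. Its conditions hold for some $d=\tilde{\mathcal O}(m^2\epsilon^{-2})$, and $MT=\tilde{\mathcal O}(m\epsilon^{-2})$. ∎

## E PROOF OF THEOREMS 3 AND 4

In this section, constants may also depend on $n$ and $m$.

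### E.1 SUPPORTING LEMMAS

We have $d_\ell\asymp(\ell+1)^{n-1}$. The ReLU coefficients satisfy $a_0,a_1>0$, $a_\ell=0$ for odd $\ell\ge3$, and $|a_\ell|\asymp\ell^{-(n+3)/2}$ for even $\ell\ge2$ [Bach, 2017, Appendix D.2]. Put $d=\sum_{\ell\le\ell_*}d_\ell$ and $\bar\ell=\ell_*+2$. Summation gives

$$d\asymp\bar\ell^{\,n},\qquad\sum_{\ell>\ell_*}a_\ell^2d_\ell\asymp\bar\ell^{\,-3},\qquad Z\asymp\begin{cases}1,&n\le2,\\\log\bar\ell,&n=3,\\\bar\ell^{\,(n-3)/2},&n\ge4.\end{cases}\tag{18}$$

Given the hidden weights, the initial network is a linear actor with features $\psi_i(s)=N^{-1/2}(w_i^0\cdot s)_+$ and Gaussian parameter $c^0$. It satisfies Assumption 2. Moreover, $\xi=(c^0)^Tk$ with $k_i(s)=N^{-1/2}\Phi(w_i^0\cdot s)$.

**Lemma 5.** *If $N\ge\max\{d,d\log d\}$, then*

$$\int|k|^2\le\frac d{Z^2},\qquad\mathbb E\Big(\int|k^T\psi-1|\Big)^2\le\frac1{Z^2},\qquad\mathbb E\,\lambda_{\max}\Big(\int kk^T\Big)\le\frac3{Z^2},$$

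*where the expectations are over the hidden weights.*

*Proof.* For a unit vector $w$, the functions $s\mapsto P_\ell(w\cdot s)$ are orthogonal with squared norms $1/d_\ell$. By (4),

$$\int\Phi(w\cdot s)^2\rho(ds)\le d/Z^2,\qquad\int\Phi(w\cdot s)(w\cdot s)_+\,\rho(ds)=1 .$$

This proves the first claim. By symmetry in $w$ and $s$, the quantity $k(s)^T\psi(s)$ is an average of $N$ independent variables with mean $1$ and variance at most $d/Z^2$. This proves the second claim.

Let $\mathbf y(w)\in\mathbb R^d$ list an orthonormal basis of the harmonics of degree at most $\ell_*$. The addition formula gives $|\mathbf y(w)|^2=d$ and

$$\int kk^T\preceq\frac1{NZ^2}\big[\mathbf y(w_i^0)\cdot\mathbf y(w_j^0)\big]_{i,j}.$$

The largest eigenvalue of the right side is $Z^{-2}\lambda_{\max}(\sum_iX_i)$, where $X_i=\mathbf y(w_i^0)\mathbf y(w_i^0)^T/N$.

The matrix Chernoff inequality [Tropp, 2015, Theorem 5.1.1] states that independent positive semidefinite $d\times d$ matrices of norm at most $x$ satisfy

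$$\mathbb E\lambda_{\max}\Big(\sum_iX_i\Big)\le(e-1)\lambda_{\max}\Big(\sum_i\mathbb EX_i\Big)+x\log d.$$

Here $\sum_i\mathbb EX_i=I$ and $x=d/N$, which proves the third claim. ∎

### E.2 PROOF OF THEOREM 3

Choose the largest $\ell_*$ with $d\le M$, so that $\bar\ell\asymp M^{1/n}$. Apply (17) conditionally on the hidden weights, and average using Lemma 5. This gives $\mathcal E_M^{\rm ReLU}\le C/Z^2$.

For the lower bound, apply Lemma 3 to the spaces of harmonics of degrees $\ell\le\ell_*$ with $a_\ell\ne0$. For every width and every value of the hidden weights, $e_\ell^2=a_\ell^2d_\ell$ and $e_*^2=\sum_{\ell>\ell_*}a_\ell^2d_\ell$. Thus $K'=Z$, and (18) gives

$$\sqrt Me_*\le C\bar\ell^{\,(n-3)/2}\le CZ.$$

For $z=N^{-1/2}(1,\dots,1)$, we have $z^T\psi\ge0$ and $\beta=a_0$. The prior therefore does not depend on the hidden weights. Averaging over them gives $\mathcal E_M^{\rm ReLU}\ge c/Z^2$. The three rates now follow from (18).

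If $n\le2$, we may instead use all degrees with $a_\ell\ne0$. Then $K'<\infty$ and $e_*=0$, which covers $M=\infty$. ∎

### E.3 PROOF OF THEOREM 4

Fix $\eta=1/500$ and $R=16/(\eta\sqrt\epsilon)$. It suffices to prove $|\nabla J(\hat\theta)|^2\le C\epsilon$ and then rescale $\epsilon$.

Choose the smallest $\ell_*$ with $Z\ge C_1\epsilon^{-1}\log^2N$, where $C_1$ is a large constant fixed in Step I. The constant in the width condition is chosen after $C_1$. By (18) and $n\ge4$,

$$d\asymp Z^{2n/(n-3)}\le Z^8,\qquad d/Z^2\asymp Z^{6/(n-3)}.$$

The width condition thus ensures that $N\ge\max\{d,d\log d,Z,R^2\}$.

By Lemma 5, Markov's inequality and a Gaussian tail bound, the following hold together with probability at least $1-3\eta$:

- The map $k$ is an instrument with $b=\sigma=C/Z$ and $v=C\sqrt d/Z$. In particular, $\Lambda\le C\log N$.
- $\|\xi\|_2\le Cv$.
- $1+\max_i|c_i^0|^2\le B^2$, where $B=C\sqrt{\log N}$.

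**Step I: Bounding the bias for the linearized network.** We linearize at the initialization, as in Jacot et al. [2018]. Let

$$\phi(s)=N^{-1/2}\big(\mathbf 1\{w_i^0\cdot s>0\}\,s\big)_{i\le N}.$$

This map satisfies $|\phi|\le1$ and does not depend on $c^0$. For a parameter direction $x=(x_i^c,x_i^w)_i$, we have $\nabla_\theta\mu_{\theta_0}(s)^Tx=f_{\mathcal Lx}(s)$, where

$$(\mathcal Lx)_i=w_i^0(x_i^c)^T+x_i^w(c_i^0)^T,\qquad|\mathcal Lx|\le B|x|.$$

Define $\tilde\mu_\theta=\mu_{\theta_0}+f_{\mathcal L(\theta-\theta_0)}$ and $F(\theta)=J(\tilde\mu_\theta)$. By Lemma 1, $\nabla F$ is $CB^2$-Lipschitz.

Apply (13) conditionally on the hidden weights, with radius $BR$. That bound is uniform in $z$ and $\Delta$, so it applies although $\mathcal L$ depends on $c^0$. Outside a further event of probability $\eta$, every $\theta$ with $|\theta-\theta_0|\le R$ satisfies

$$\Big|\int\nabla_\theta\mu_{\theta_0}W_{\tilde\mu_\theta}\xi-\nabla F(\theta)\Big|\le CB(b+BR\sigma\Lambda)\le\frac{C\log^2N}{Z\sqrt\epsilon}\le\frac{\sqrt\epsilon}2,\tag{19}$$

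where the last inequality fixes $C_1$.

**Step II: Bounding the linearization error.** Let $\theta=\theta_0+x$ with $|x|\le R$. Let $\mathcal S_i$ be the set of states at which neuron $i$ is active under exactly one of $\theta$ and $\theta_0$. If $|x_i^w|<1$, then $\rho(\mathcal S_i)\le\pi^{-1}\arcsin|x_i^w|$. Hence $\rho(\mathcal S_i)\le|x_i^w|$ in all cases. Direct differentiation gives

$$\|\nabla_\theta\mu_\theta(s)-\nabla_\theta\mu_{\theta_0}(s)\|_{\rm op}^2\le\frac1N\sum_i\big(|x_i^w|^2+2|x_i^c|^2+2B^2\mathbf 1_{\mathcal S_i}(s)\big).$$

Since $\sum_i|x_i^w|\le\sqrt NR$ and $R\le\sqrt N$, the integral of the right side is at most $\varepsilon_N^2:=4B^2R/\sqrt N$. Integrating along the segment from $\theta_0$ to $\theta$ gives $\|\mu_\theta-\tilde\mu_\theta\|_2\le R\varepsilon_N$. By (6) and Cauchy–Schwarz,

$$\Big|\int\big(\nabla_\theta\mu_\theta W_{\mu_\theta}-\nabla_\theta\mu_{\theta_0}W_{\tilde\mu_\theta}\big)\xi\Big|+|\nabla J(\theta)-\nabla F(\theta)|\le CBR\varepsilon_N(1+v).\tag{20}$$

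Since $v\le CZ^3$, the right side is at most $C\epsilon^{-15/4}N^{-1/4}(\log N)^C$. The width condition makes this at most $\sqrt\epsilon/2$.

**Step III: Concluding convergence.** The mean update is $\bar h_t=\int\nabla_\theta\mu_{\theta_t}W_{\mu_{\theta_t}}\xi$. By (19) and (20), it is within $\sqrt\epsilon$ of $\nabla F(\theta_t)$ whenever $|\theta_t-\theta_0|\le R$.

On the same ball, $\|\nabla_\theta\mu_\theta(s)\|_{\rm op}\le|\theta|/\sqrt N\le2B$. By (3), the variance of $h_t$ is therefore at most $CB^2v^2/M$. Take

$$\alpha=\frac1{CB^2},\qquad T=\Big\lceil\frac1{\alpha\epsilon}\Big\rceil,\qquad M=\Big\lceil\frac{CB^2v^2}\epsilon\Big\rceil .$$

Lemma 4 now applies to $F$, conditionally on the initialization. With overall probability at least $1-5\eta=0.99$, the output lies in the ball and satisfies $|\nabla F(\hat\theta)|^2\le8\epsilon/\eta$. By (20), $|\nabla J(\hat\theta)|^2\le C\epsilon$. The number of episodes is

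$$MT\le CB^4v^2\epsilon^{-2}\le C\epsilon^{-2-6/(n-3)}(\log N)^C.\qquad∎$$
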